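# Trading Agents for Roll-out Length in Federated and Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents whose discounted MDPs share a transition kernel on $n$ states but have different rewards, and who can only collect roll-outs of length $K$. Known federated policy gradient guarantees carry a truncation error of order $\gamma^K$, so their linear speedup requires $K$ to grow with the total number $M$ of roll-outs. We ask how long the roll-outs must be for the best possible algorithm. For all $K>n$, $\gamma\ge1/2$ and $M$, we determine the minimax error of both policy gradient estimation and policy optimization, up to a polynomial in the numbers of states and actions. No coverage, mixing or gradient-domination condition is assumed. Two laws follow. (i) For MDPs of fixed size, roll-outs shorter than $h=1/(1-\gamma)$ multiply the sample complexity by $\Theta((h/K)^n)$. (ii) For large MDPs, linear speedup has a sharp threshold in $K$. The threshold follows the usual rule $\frac h2\log M$ when $\log M$ is small relative to $n$, and then saturates at approximately $0.1034\,nh$.

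## 1. Introduction

Federated reinforcement learning promises that $N$ agents can learn $N$ times faster than one. Zhu, Heath and Mitra [1] prove such a speedup for agents with different rewards, using a policy gradient (PG) method called `Fast-FedPG`. As in single-agent analyses [2], trajectories are cut after $K$ steps, which biases the gradient by an amount of order $\gamma^K$. Averaging does not reduce this bias. To keep it below the noise, [1] takes

$$K\ \ge\ \frac{\log M}{2\log(1/\gamma)},\tag{1}$$

where $M$ is the total number of trajectories. Thus, when more agents join, every agent must run longer episodes.

One might hope for the opposite. A large federation observes rare transitions, and these can be stitched together to predict what happens after time $K$. *Can more agents make up for shorter roll-outs, and at what exchange rate?* This paper determines that rate.

**Our model.** As in [1], the agents share a kernel and an initial distribution, differ in their rewards, and seek one policy with a high average return. Every roll-out starts from the initial distribution and ends after $K$ steps. Our **contributions** are the following.

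- **Key structural result.** We bound how much a transition can matter for the discounted return, given how rarely it appears in $K$ steps (Proposition 1). Up to a factor $O(n\log n)$, the worst case is a chain of $n$ equally slow steps.

- **Matching rates.** One explicit function $\Psi$ governs the error of both gradient estimation and policy optimization. Our algorithms attain it with a number of communication rounds independent of $M$, $K$ and $\gamma$ (Theorems 1 and 2). No adaptive algorithm does better, up to factors polynomial in the size of the MDP (Theorem 3).

- **Exchange rate and sharp threshold.** For MDPs of fixed size, multiplying the number of agents by $k$ allows roll-outs shorter than $h$ to be shortened by a further factor of order $k^{1/n}$. For large MDPs, we find the critical roll-out length for linear speedup, including its constant (Corollary 1).

**Discussion of Related Work.** Later federated PG analyses also use truncated trajectories [3]. Geometrically distributed horizons remove the bias [4], but they require roll-outs of unbounded length. The method of [5] divides a Monte Carlo budget among trajectories of different lengths, without predicting beyond the longest one. Off-policy estimators do make such predictions, but they assume that the data cover the discounted occupancy [6]. Proposition 1 quantifies how much coverage holds automatically.

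The closest techniques come from horizon-free RL [7, 8], where the objective has the same horizon as the episodes. Li, Wang and Yang [7] compare reaching probabilities at two horizons of fixed ratio, at a cost of $n^{O(n)}$. Zhang, Ji and Du [8] obtain a polynomial cost for ratio $1+O(1/n)$. From [8] we borrow the multiplicative stability of stationary policies and the removal of rarely seen transitions. Our exploration loop follows $E^3$ [9]. Sums of equal exponentials are known to minimize the relative variance among phase-type laws [10], and Proposition 1 is a lower-tail relative of that fact. To our knowledge, the minimax cost of a cap on roll-out length has not been determined before.

## 2. Problem Formulation

**RL setting.** Agent $i\in[N]$ has the MDP $(\mathcal S,\mathcal A,R_i,P,\gamma)$, where $n=|\mathcal S|\ge2$, $|\mathcal A|\ge2$ and $R_i(s,a)\in[0,1]$. The initial distribution $\rho$ is known, while $P$ and the $R_i$ are not. Policies are stationary unless stated otherwise. The objective is

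$$J(\pi)=\frac1N\sum_{i=1}^N\mathbb E\Big[\sum_{t\ge0}\gamma^tR_i(s_t,a_t)\ \Big|\ s_0\sim\rho,\ \pi\Big].$$

This is the value of the average MDP of [1], whose reward is $\bar R=\frac1N\sum_iR_i$.

A *transition* is a triple $e=(s,a,s')$, and we write $P(e)=P(s'|s,a)$. Put

$$W=n^2|\mathcal A|,\qquad h=\frac1{1-\gamma}.$$

The letters $c,C$ denote positive universal constants.

**Roll-outs.** A roll-out is performed by one agent. It starts at $s_0\sim\rho$ and reveals $s_0,a_0,r_0,\dots,s_{K-1},a_{K-1},r_{K-1},s_K$. An algorithm collects at most $M$ roll-outs, and may choose agents and actions using everything seen so far.

Throughout, **$\gamma\in[1/2,1)$ and $K>n$**. Some such condition on $K$ is necessary, since for $K<n$ the last transition of an $n$-cycle is never observed.

**Goal.** We consider two tasks: estimating $\nabla_\theta J(\pi_\theta)$ at a given $\theta$, and finding a policy that nearly maximizes $J$. There are three obstacles.

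- **Effect of missing coverage.** A transition can carry much of the return and still be exponentially unlikely within $K$ steps.
- **Effect of a long horizon.** The usual simulation lemma loses powers of $h$, which would hide the true dependence on $h/K$.
- **Effect of reward heterogeneity.** Most agents never visit a rare state, yet their rewards there count in $J$.

**Desiderata.** We want upper and lower bounds whose ratio does not depend on $M$, $K$, $N$ or $\gamma$.

## 3. Federated Learning from Stitched Roll-outs

Our method has two components: pooled estimation and, for policy optimization, exploration.

**Pooled estimation.** A *batch* of size $m$ consists of $m$ independent roll-outs of one policy. Each is assigned to an independently and uniformly drawn agent. For a confidence level $\delta\in(0,1)$, set $\iota=\log(6W^3/\delta)$.

Let $X_e$ be the number of roll-outs containing $e$. Let $c(e)$ be the total number of occurrences of $e$, and let $c(s,a)=\sum_{s'}c(s,a,s')$. Call $e$ *retained* if $X_e\ge X_0:=6400n^2\iota$, and put

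$$\hat P(e)=\begin{cases}c(e)/c(s,a)&\text{if } e\text{ is retained},\\0&\text{otherwise.}\end{cases}\tag{2}$$

Let $\hat R(s,a)$ be the mean reward seen at $(s,a)$, counting each roll-out that contains $(s,a)$ once. It is zero if there is no such roll-out.

The *fitted MDP* has reward $\hat R$ and kernel $\hat P$, with the missing mass of each row placed on the self-loop $s\to s$. Denote its value by $\hat J$. Our gradient estimate is $\nabla_\theta\hat J(\pi_\theta)$, computed from one batch of $\pi_\theta$.

The server needs only sums of local statistics. These sums reveal an estimate of the average MDP, and we make no formal privacy claim.

**The stopped walk.** Let $\mathsf P$ be any nonnegative array indexed by transitions, and let $\pi$ be a policy. Give each state $s$ two kinds of outgoing arcs:

- *stop arcs* $(s,a)$, of weight $(1-\gamma)\pi(a|s)$;
- *move arcs* $e=(s,a,s')$, of weight $\gamma\pi(a|s)\mathsf P(e)$.

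The walk starts from $\rho$, chooses arcs with probability proportional to their weights, and ends at its first stop arc. Let $\alpha_e(\pi,\mathsf P)$ be the probability that it uses $e$. Let $v(\pi,\mathsf P,r)$ be the expectation of $r(s,a)$ at its stop arc. Self-loops only delay the walk, so

$$J(\pi)=h\,v(\pi,P,\bar R),\qquad \hat J(\pi)=h\,v(\pi,\hat P,\hat R).$$

**Exploration.** For policy optimization, the server keeps a reference array of the transitions retained so far.

> **Algorithm 1: `Fed-Stitch`**
>
> Set $P^{\rm ref}=0$ and $m=\lfloor M/W^2\rfloor$. Repeat:
>
> 1. For each $(s,a)$, compute a deterministic policy $\pi_{s,a}$ that plays $a$ at $s$ and maximizes, from every starting state, the probability that the stopped walk of $P^{\rm ref}$ reaches $s$.
> 2. Collect a batch of size $m$ for each $\pi_{s,a}$, and compute its estimates.
> 3. If some batch retains a transition $e$ with $P^{\rm ref}(e)=0$, copy its estimate (2) into $P^{\rm ref}(e)$ and start a new round.
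> 4. Otherwise, take row $(s,a)$ of $(\hat P,\hat R)$ from the batch of $\pi_{s,a}$. Output an optimal deterministic policy of this fitted MDP.

Step 1 is a finite MDP with a positive stopping probability at every step, so such policies exist. There are at most $W+1$ rounds and at most $(W+1)n|\mathcal A|\le W^2$ batches.

## 4. Main Results

### 4.1 A key structural result

Run a policy $\pi$ in the true MDP. Let $T_e\ge1$ be the first $t$ with $(s_{t-1},a_{t-1},s_t)=e$. Define

$$\alpha_e(\pi)=\mathbb E[\gamma^{T_e}]=\alpha_e(\pi,P),\qquad \beta_e(\pi)=\mathbb P(T_e\le K).$$

We will see that $\alpha_e$ bounds the influence of $e$ on the normalized return. With $M$ roll-outs, $P(e)$ is learned to relative accuracy about $(1+M\beta_e)^{-1/2}$. The quantity to control is therefore $\alpha_e^2/(1+M\beta_e)$.

As a benchmark, let $T$ be the time of the $n$-th success in Bernoulli$(p)$ trials, where $0<p\le n/K$. Then $\mathbb E\gamma^T=A(p)$, and Chernoff's bound gives $\mathbb P(T\le K)\le B(p)\le1$, where

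$$A(p)=\Big(\frac{\gamma p}{1-\gamma+\gamma p}\Big)^{n},\qquad B(p)=\Big(\frac{Kp}{n}\Big)^{n}\Big(\frac{1-p}{1-n/K}\Big)^{K-n}.$$

Define

$$\boxed{\ \Psi(M)=\frac1M+\max_{0<p\le n/K}\frac{A(p)^2}{1+MB(p)}\ }\tag{3}$$

Note that $M\Psi(M)$ is nondecreasing in $M$. The next result says that no MDP is much worse than the benchmark.

**Proposition 1.** *Let $\Lambda=5+n\log(2n)$. For every kernel, policy $\pi$, transition $e$ and $M\ge1$,*

$$\frac{\alpha_e(\pi)^2}{1+M\beta_e(\pi)}\le\Lambda\,\Psi(M).$$

*Proof.* We first reduce to a generating function of product form. We then bound its Chernoff exponent, and finally show that Chernoff's bound is nearly attained.

**Step 1.** We use the standard loop-erasure decomposition [11, Ch. 9]. Write $T=T_e$, and let

$$Q(s,s')=\sum_{a:\,(s,a,s')\ne e}\pi(a|s)P(s'|s,a).$$

On $\{T<\infty\}$, consider the path $s_0,\dots,s_{T-1}$. Put $x_1=s_0$, and let $x_{j+1}$ be the state following the last visit to $x_j$. Stop when that visit occurs at time $T-1$. This produces distinct states $\omega=(x_1,\dots,x_\ell)$, with $\ell\le n$.

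The map $(\alpha,\beta)\mapsto\alpha^2/(1+M\beta)$ is jointly convex, and the event $T=\infty$ contributes the point $(0,0)$. By Jensen's inequality, it suffices to treat

$$\alpha=\mathbb E[\gamma^T\mid\omega],\qquad\beta=\mathbb P(T\le K\mid\omega)$$

for one $\omega$ of positive probability.

Let $Q_j$ be the restriction of $Q$ to $\mathcal S\setminus\{x_1,\dots,x_{j-1}\}$. Let $\phi_j(z)$ be the generating function of first returns to $x_j$ under $Q_j$. It has nonnegative coefficients and no constant term.

A path with erasure $\omega$ consists, for each $j$, of an arbitrary closed $Q_j$-walk at $x_j$ followed by one step. Since $\omega$ has positive and finite total weight, each $\phi_j(1)<1$, and

$$F(z):=\mathbb E[z^T\mid\omega]=\prod_{j=1}^{\ell}\frac{z\,(1-\phi_j(1))}{1-\phi_j(z)}.\tag{4}$$

For $0<z<1$, Cramer's rule gives

$$\frac1{1-\phi_j(z)}=\frac{\det(I-zQ_{j+1})}{\det(I-zQ_j)}.$$

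These ratios telescope in (4). Taking logarithmic derivatives,

$$\frac{zF'(z)}{F(z)}=\ell+\sum_{t\ge1}d_tz^t,\qquad d_t=\operatorname{tr}Q^t-\operatorname{tr}Q_{\ell+1}^t\in[0,n].\tag{5}$$

**Step 2.** Put $y_0=(1-\gamma)/\gamma$, and define $p>0$ by $\alpha=(1+y_0/p)^{-n}=A(p)$. Set $B(p)=1$ if $p>n/K$. We claim that

$$\chi:=\inf_{0<z\le1}z^{-K}F(z)\ \ge\ \min\{\alpha,B(p)\}.\tag{6}$$

For $z\ge\gamma$, we have $z^{-K}F(z)\ge F(\gamma)=\alpha$.

For smaller $z$, substitute $z=1/(1+y)$ and write the $j$-th factor of (4) as $1/(1+\Phi_j(y))$. Then

$$\Phi_j(y)=\frac{(1+y)-(1+y)\,\phi_j\big(1/(1+y)\big)}{1-\phi_j(1)}-1.$$

This function is nonnegative and vanishes at $0$. It is concave, because $(1+y)^{1-t}$ is convex for every $t\ge1$. Set $\Phi_j=0$ for $\ell<j\le n$. For $y=ky_0$ with $k\ge1$,

$$\frac1{F(z)}\le\prod_{j=1}^n\big(1+k\Phi_j(y_0)\big)\le\Big(1+\frac{ky_0}p\Big)^n.$$

The second inequality is Jensen's for the concave function $w\mapsto\log(1+k(e^w-1))$ on $[0,\infty)$. It is applied at the points $\log(1+\Phi_j(y_0))$, whose mean is $\log(1+y_0/p)$.

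Thus $z^{-K}F(z)\ge(1+y)^K(1+y/p)^{-n}$ for $z\le\gamma$. Over $y\ge0$, the right side is smallest at $y=(n-Kp)_+/(K-n)$, where it equals $B(p)$. This proves (6).

**Step 3.** We show that $\beta\ge\chi/\Lambda$. Let $F_K$ be the part of $F$ of degree at most $K$, so that $F_K(1)=\beta$. Put $f=F_K/F$. The lowest term of $F$ has degree $\ell<K$, so $f(0+)=1$.

By (5), the series $(\ell+\sum_td_tz^t)F_K-zF_K'$ has no terms of degree at most $K$. Each of its other coefficients lies in $[0,n\beta]$. This series equals $-zf'F$, and therefore

$$-f'(z)\le\frac{n\beta\,\psi(z)}{1-z},\qquad\text{where }\ \psi(z):=\frac{z^K}{F(z)}\le\frac1\chi.\tag{7}$$

Let $z_0=1-1/K$ and $z_1=\max\{0,1-2n/K\}$. By (5), $z\psi'/\psi\ge K-n/(1-z)$, which is at least $K/2$ on $(0,z_1]$. On that interval, $\psi(z)\le(z/z_1)^{K/2}/\chi$ and $1/(1-z)\le K/(2n)$. Hence

$$\int_0^{z_1}\frac{\psi(z)}{1-z}\,dz\le\frac1{n\chi},\qquad\int_{z_1}^{z_0}\frac{\psi(z)}{1-z}\,dz\le\frac{\log(2n)}\chi.$$

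Also, $f(z_0)\le\beta z_0^{-K}\psi(z_0)\le4\beta/\chi$. Integrating (7) from $0$ to $z_0$ now gives $1\le\Lambda\beta/\chi$.

To finish, combine this with (6). If $B(p)\ge\alpha$, then $\alpha^2/(1+M\beta)\le\Lambda/M$. Otherwise $p\le n/K$, and $\alpha^2/(1+M\beta)\le\Lambda A(p)^2/(1+MB(p))$. ∎

### 4.2 Assumptions and main minimax results

Gradient estimation requires one assumption, which tabular softmax policies satisfy with $G=\sqrt2$.

**Assumption 1 (Bounded score).** The map $\theta\mapsto\pi_\theta$ is differentiable, and $\|\nabla_\theta\pi_\theta(a|s)\|\le G\,\pi_\theta(a|s)$ for all $s,a,\theta$.

**Theorem 1 (Gradient estimation).** *Under Assumption 1, one batch of size $M$ gives, with probability at least $1-\delta$,*

$$\|\nabla_\theta\hat J(\pi_\theta)-\nabla_\theta J(\pi_\theta)\|\le CW^3\,Gh\sqrt{\iota\,\Psi(M)}.$$

**Theorem 2 (Policy optimization).** *With probability at least $1-\delta$, the output $\hat\pi$ of `Fed-Stitch` satisfies*

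$$\max_\pi J(\pi)-J(\hat\pi)\le CW^5\,h\sqrt{\iota\,\Psi(M)}.$$

**Theorem 3 (Lower bound).** *For every $n,\mathcal A,\gamma,K,M,N$ as in Section 2, there are two instances, in which all agents have the same known reward, with the following properties.*

*(a) Any algorithm that uses $M$ roll-outs to output a policy $\hat\pi$ has, on one of the instances and with probability at least $1/4$,*

$$\max_\pi J(\pi)-J(\hat\pi)\ge c\,n^{-5/2}\,h\sqrt{\Psi(M)}.$$

*(b) For a policy class satisfying Assumption 1, any estimate of the gradient at $\theta=0$ has error at least $c\,n^{-5/2}Gh\sqrt{\Psi(M)}$ in the same sense.*

We prove these theorems in Section 5. They identify $h\sqrt{\Psi(M)}$ as the minimax error, up to a polynomial in $W$. We next evaluate $\Psi$.

**Corollary 1.** *(a) For all parameters,*

$$\Psi(M)\le\min\Big\{\frac3M+2\gamma^{2K},\ \ \frac{1+(nh/K)^n}{M}\Big\}.$$

*(b) Up to factors depending only on $n$,*

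$$\Psi(M)\asymp\min\Big\{1,\ \frac{\max\{1,h/K\}^n}{M}\Big\}.$$

*(c) Let $n\to\infty$ and $\gamma\to1$, with $K/(nh)\to x\in(0,\infty)$ and $(\log M)/n\to\nu\in(0,\infty]$. Put $I(u)=u-1-\log u$ and*

$$x_c(\nu)=\max_{0<u\le1}\ u\big(e^{\min\{\nu,I(u)\}/2}-1\big).$$

*If $x>x_c(\nu)$, then $M\Psi(M)\to1$. If $x<x_c(\nu)$, then $M\Psi(M)$ grows exponentially in $n$.*

*Proof.* (a) The Bernoulli interpretation gives $A\le B+\gamma^K$, which yields the first bound. For $p\le n/K$, we also have

$$A(p)\le\min\{1,(ph)^n\},\qquad (Kp/n)^n\le B(p)\le(eKp/n)^n.$$

Hence $A^2/B\le(nh/K)^n$, which yields the second bound.

(b) The upper bound follows from (a) and $\Psi\le2$. For the lower bound, use the term $1/M$ when $K>h$. When $K\le h$, take $p=1/h$, for which $A(p)\ge3^{-n}$.

(c) Substitute $p=un/K$. Uniformly over $u\in(0,1]$,

$$\tfrac1n\log A\to-\log(1+x/u),\qquad\tfrac1n\log B\to-I(u).$$

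Moreover, $M/(1+MB)$ is within a factor two of $\min\{M,1/B\}$. Therefore

$$\frac1n\log\big(M\Psi(M)-1\big)\ \to\ \max_{0<u\le1}\Big[\min\{\nu,I(u)\}-2\log(1+x/u)\Big].$$

The maximum is attained, since the bracket tends to $-\infty$ as $u\to0$. It is positive for $x<x_c(\nu)$ and negative for $x>x_c(\nu)$. ∎

**Discussion.** By part (a), there is no error floor at any $K>n$. Part (b) gives the exchange rate. For fixed $n$ and $|\mathcal A|$, and small $\varepsilon$, finding an $\varepsilon h$-optimal policy takes

$$\Theta\big(\max\{1,h/K\}^{n}\,\varepsilon^{-2}\big)$$

roll-outs. The exponent is exactly the number of states. At a fixed workload per agent and $n<K\le h$, the required roll-out length thus decreases like $N^{-1/n}$.

**Linear speedup.** Above the threshold in part (c), the squared error divided by $h^2$ is $1/M$ up to a polynomial in $W$. Below it, every algorithm pays a further factor exponential in $n$.

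Rule (1) corresponds to $x=\nu/2$. As $\nu\to0$, we have $x_c(\nu)\sim\nu/2$. The lower bound comes from taking $I(u)=\nu$, and the upper bound from $u\le1$. In this limit, the choice made in [1] is optimal among all algorithms, including its constant.

The threshold then stops growing. Let $u_*\approx0.136$ maximize $\sqrt{ue^{u-1}}-u$ on $(0,1]$. For every $\nu\ge I(u_*)\approx1.13$,

$$x_c(\nu)=\sqrt{u_*e^{u_*-1}}-u_*\approx0.1034.$$

Beyond about $e^{1.13n}$ roll-outs, adding agents no longer calls for longer episodes.

Theorem 1 also gives a PG method without a truncation term. Suppose $J(\pi_\theta)$ is $L$-smooth. Take $T$ ascent steps of size $1/L$, each using a fresh batch of size $NH$. By smoothness, each step gains at least $(\|\nabla J\|^2-\|\nabla\hat J-\nabla J\|^2)/(2L)$. So, with probability at least $1-\delta$,

$$\frac1T\sum_{t<T}\|\nabla J(\pi_{\theta_t})\|^2\le\frac{2Lh}T+CW^6G^2h^2\,\Psi(NH)\log\frac{6W^3T}{\delta}.$$

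With $T=NH$, this is the $\tilde O(1/\sqrt{NHT})$ stationarity rate of [1], now at a fixed $K$.

## 5. Analysis

We use the forest formula for exit probabilities [12, Ch. 6, §3]. Consider a weighted walk in which some arcs are terminal and termination is certain. A *forest* selects one outgoing arc at each state without creating a cycle. Its weight is the product of the $n$ selected weights. The probability of ending through a given terminal arc equals the total weight of the forests that lead the starting state to that arc, divided by the total weight $Z$ of all forests.

This formula applies to $v$. It also applies to $\alpha_e$, by declaring $e$ terminal. We record two facts.

- **Stability.** Multiplying each arc weight by a factor in $[1-\frac1{4n},1+\frac1{4n}]$ changes each $\alpha_e$ by a factor in $[\frac12,2]$. Indeed, each forest weight changes by a factor in $[\frac34,e^{1/4}]$.
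- **Deletion.** Suppose a set $U$ of move arcs is deleted. The two walks can be coupled to agree until the original one first uses $U$, because the new step law is the old one conditioned on avoiding $U$. Expectations of $[0,1]$-valued variables thus change by at most $\sum_{e\in U}\alpha_e$.

**Sketch of proof.** Call $(\hat P,\hat R)$ *$\epsilon$-accurate* if, for every $e=(s,a,s')$, we have $|\hat R(s,a)-\bar R(s,a)|\le\epsilon_e$ and one of the following holds:

- $\hat P(e)=0$ and $\epsilon_e=1$;
- $|\hat P(e)-P(e)|\le\epsilon_eP(e)$ and $\epsilon_e\le1/(4n)$.

The first lemma shows that $\beta_e$ controls the accuracy.

**Lemma 1.** *With probability at least $1-6We^{-\iota}$, the estimates from a batch of $\pi$ of size $m$ are $\epsilon$-accurate, with*

$$\epsilon_e\le Cn\sqrt{\frac{\iota}{1+m\beta_e(\pi)}}\quad\text{for all }e,$$

*and $\epsilon_e=1$ whenever $e$ is not retained.*

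The second shows that $\alpha_e$ controls the influence. Each transition is charged only for its first use, which is why no further power of $h$ is lost.

**Lemma 2.** *Let $(\hat P,\hat R)$ be $\epsilon$-accurate, with $\hat R\in[0,1]$, and put $\Sigma(\pi)=\sum_e\epsilon_e\alpha_e(\pi)$. Then:*

*(a) $|\hat J(\pi)-J(\pi)|\le4h\Sigma(\pi)$ for every policy $\pi$.*

*(b) Under Assumption 1, $\|\nabla_\theta\hat J(\pi_\theta)-\nabla_\theta J(\pi_\theta)\|\le192\,n^2Gh\,\Sigma(\pi_\theta)$.*

Proposition 1 connects the two. On the event of Lemma 1, the policy that generated the batch satisfies

$$\epsilon_e\,\alpha_e(\pi)\le\eta(m):=Cn\sqrt{\iota\Lambda\Psi(m)}\qquad\text{for every }e.\tag{8}$$

This is enough for Theorem 1. For Theorem 2, exploration will extend (8) to all deterministic policies.

**Proof of Lemma 1.** Fix $e=(s,a,s')$ and put $\mu=m\beta_e(\pi)$. The variable $X_e$ is binomial with mean $\mu$. Markov's inequality for $\exp(\pm X_e)$ gives, except with probability $2e^{-\iota}$,

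$$\mu/2-\iota\le X_e\le2\mu+\iota.$$

If $e$ is not retained, then $\mu\le4X_0$, and $\epsilon_e=1$ satisfies the claim. If $e$ is retained, then $\mu\ge X_0/4$ and $X_e\ge\mu/4$.

It remains to treat $\mu\ge X_0/4$. Put $\lambda=\sqrt{\iota/\mu}\le1/(40n)$, and let

$$Y=P(e)\,c(s,a),\qquad D=c(e)-Y.$$

Read the roll-outs consecutively. Each play of $(s,a)$ adds a conditionally centered Bernoulli$(P(e))$ variable to $D$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(\pm\lambda D-\lambda^2Y)\le1$. So, except with probability $2e^{-\iota}$,

$$|D|\le\lambda Y+\iota/\lambda=\lambda(Y+\mu).$$

If $e$ is retained, then $\mu\le4c(e)\le4(Y+|D|)$, and hence $|D|\le10\lambda Y$. This is the required relative bound, with $\epsilon_e=10\lambda\le1/(4n)$.

The kernel is shared, so the state-action sequences are independent of the assigned agents. Conditionally on these sequences, $\hat R(s,a)$ averages at least $X_e$ independent $[0,1]$ variables of mean $\bar R(s,a)$. When $X_e\ge\mu/4$, Hoeffding's inequality bounds its error by $\sqrt2\lambda\le\epsilon_e$, except with probability $2e^{-\iota}$. A union bound over $e$ completes the proof. ∎

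**Proof of Lemma 2.** (a) We change the rewards first, then rescale arcs, and finally delete arcs.

In the true walk, once a pair $(s,a)$ is drawn, the walk moves with probability $\gamma\ge1/2$. The probability of stopping at $(s,a)$ is therefore at most $2\sum_{s'}\alpha_{(s,a,s')}(\pi)$. So replacing $\bar R$ by $\hat R$ changes $v$ by at most $2\Sigma(\pi)$.

Next, rescale the arcs with $\epsilon_e\le1/(4n)$ one at a time. Suppose the weight of $e$ is multiplied by $1+u$, where $u\ge-1$. The forest formula gives

$$v(u)=\frac{V_0+(1+u)V_1}{Z_0+(1+u)Z_1},\qquad Z_0>0,\quad Z_1\ge0,$$

with coefficients independent of $u$. Direct subtraction yields

$$v(u)-v(0)=\frac{uZ_0}{Z_0+(1+u)Z_1}\,\big(v(0)-v(-1)\big).$$

By deletion, $|v(0)-v(-1)|$ is at most the current probability of using $e$. By stability, that probability is at most $2\alpha_e(\pi)$. This arc therefore costs at most $2\epsilon_e\alpha_e(\pi)$.

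Finally, delete all arcs with $\epsilon_e=1$ at once. By the same two facts, this costs at most $2\alpha_e(\pi)$ per arc. The total change in $v$ is at most $4\Sigma(\pi)$.

(b) Write $\Sigma=\Sigma(\pi_\theta)$ and fix a unit vector $\xi$. For $|\zeta|\le r:=1/(4nG)$, define the policy

$$\pi^\zeta=\pi_\theta+\zeta\langle\xi,\nabla_\theta\pi_\theta\rangle.$$

Put $\Delta(\zeta)=(\hat J(\pi^\zeta)-J(\pi^\zeta))/h$. By (a) and stability, $|\Delta(0)|\le4\Sigma$ and $|\Delta|\le8\Sigma$ on $[-r,r]$.

Let $q(\zeta)$ be the product of the two forest sums $Z$, for $P$ and for $\hat P$, normalized so that $q(0)=1$. Both $q$ and $q\Delta$ are polynomials of degree at most $2n$. On $[-r,r]$ they are bounded by $2$ and $16\Sigma$, respectively.

Bernstein's inequality states that a polynomial $g$ of degree $d$ satisfies $|g'(0)|\le(d/r)\sup_{[-r,r]}|g|$. Hence

$$|\Delta'(0)|\le|(q\Delta)'(0)|+|q'(0)\Delta(0)|\le\frac{48n\Sigma}r=192\,n^2G\Sigma.$$

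Since $h\Delta'(0)$ is the gradient error in direction $\xi$, the claim follows. ∎

**Proof of Theorem 1.** By (8), $\Sigma(\pi_\theta)\le W\eta(M)$. Apply Lemma 2(b) and use $n^3\sqrt\Lambda\le CW^2$. ∎

**Proof of Theorem 2.** If $M<W^2$, the claimed bound exceeds $h$, so assume $m\ge1$. Apply Lemma 1 to each batch, conditionally on the past. With probability at least $1-\delta$, it holds for all batches.

Consider the last round. Write $\eta=\eta(m)$, and $\pi_e=\pi_{s,a}$ for $e=(s,a,s')$. Let $U=\{e:P^{\rm ref}(e)=0\}$. The assembled estimate is $\epsilon$-accurate, and no batch of this round retains an element of $U$. So (8) gives

$$\epsilon_e\alpha_e(\pi_e)\le\eta\quad\text{and}\quad\alpha_{e'}(\pi_e)\le\eta\qquad\text{for all }e\text{ and all }e'\in U.\tag{9}$$

Fix $e=(s,a,s')$ and introduce two arrays. Let $P_e$ be $P$ with the arcs of $U\setminus\{e\}$ deleted. Let $\tilde P_e$ be $P^{\rm ref}$ with its entry at $e$ replaced by $P(e)$. These arrays agree up to factors $1\pm\frac1{4n}$.

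We claim that $\pi_e$ maximizes $\alpha_e(\pi,\tilde P_e)$ over deterministic $\pi$. This probability is zero unless $\pi(s)=a$. In that case, let $w(x)$ be the probability of reaching $s$ from $x$, with $w(s)=1$. First-step analysis gives

$$\alpha_e(\pi,\tilde P_e)=\frac{\gamma P(e)\sum_x\rho(x)w(x)}{\gamma P(e)+1-\gamma+\gamma\sum_{x\ne s'}P^{\rm ref}(s,a,x)\,(1-w(x))}.$$

This expression is nondecreasing in $w$. The vector $w$ does not depend on arcs leaving $s$, so it is the same under $P^{\rm ref}$. By construction, $\pi_e$ maximizes every coordinate of $w$, which proves the claim.

Now use stability, the claim, stability again, and then deletion with (9). For every deterministic $\pi$,

$$\alpha_e(\pi,P_e)\le4\alpha_e(\pi_e,P_e)\le4\alpha_e(\pi_e)+4W\eta.$$

Suppose the true walk uses $e$. Either it does so before using any arc of $U\setminus\{e\}$, or some $e'\in U$ is the first arc of $U$ that it uses. The deletion coupling therefore gives

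$$\alpha_e(\pi)\le\alpha_e(\pi,P_e)+\sum_{e'\in U}\alpha_{e'}(\pi,P_{e'})\le4\alpha_e(\pi_e)+12W^2\eta.$$

Together with (9), this shows that $\Sigma(\pi)\le16W^3\eta$ for every deterministic $\pi$.

Both the true and the fitted MDP have deterministic optimal policies. By Lemma 2(a), the suboptimality of $\hat\pi$ is thus at most $128hW^3\eta$. To conclude, use $\Psi(m)\le(M/m)\Psi(M)\le2W^2\Psi(M)$ and $n\sqrt\Lambda\le CW$. ∎

**Proof of Theorem 3.** We give one pair of instances for each term of (3), and use the pair for the larger term.

*The second term.* Let $p$ attain the maximum in (3). In the base MDP, the states form a cycle $0,1,\dots,n-1$, and the process starts at $0$. Every action advances with probability $p$ and stays otherwise. The reward is $1$ at state $n-1$ and $0$ elsewhere.

Instance $j\in\{1,2\}$ makes one change. At state $n-1$, action $j$ advances with probability $(1-u)p$, where

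$$u=\frac1{8\sqrt{n\,(1+MB(p))}}.$$

In the base MDP, a roll-out exits state $n-1$ with probability at most $B(p)$, whatever actions are taken. After one exit, the expected number of further exits is at most $Kp/n\le1$. So the expected number of exits is at most $2B(p)$, and the expected number of steps taken from that state is at most $2B(p)/p$.

Since $1-p\ge1/(n+1)$, each such step contributes a relative entropy of at most

$$\mathrm{kl}\big(p,(1-u)p\big)\le\frac{u^2p}{(1-u)(1-p)}\le4nu^2p.$$

By the chain rule, the relative entropy of the full transcript under the base MDP with respect to either instance is at most $8nMB(p)u^2\le1/8$. By Pinsker's and the triangle inequality, the transcripts of the two instances are within total variation $1/2$. Every test between them therefore errs with probability at least $1/4$ on one of them.

Put $b=\gamma p/(1-\gamma+\gamma p)$ and $\sigma=b+\dots+b^{n-1}$. Then $A(p)=b^n$ and $\gamma p(1-b^{n-1})=(1-\gamma)\sigma$. In instance $j$, consider a policy that plays $j$ at state $n-1$ with probability $w$. The Bellman equations give

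$$J(w)=\frac{h\,b^{n-1}}{1+(1-uw)\sigma}.$$

Since $b\le\sigma\le n-1$,

$$J'(w)\ge\frac{uhA(p)}{n^2}=:\kappa.$$

Every policy gives probability at most $1/2$ to one of the actions $1,2$. It is at least $\kappa/2$-suboptimal in the corresponding instance. The testing bound then proves (a).

For (b), let $\pi_\theta$ play action $1$ with probability $1/(1+e^{-G\theta})$, and action $2$ otherwise. At $\theta=0$, the derivative of $J$ is at least $G\kappa/4$ in instance 1 and at most $-G\kappa/4$ in instance 2. Apply the testing bound to the sign of the estimate.

*The first term.* Let the initial state have reward $1$ and exit with probability $p=1-\gamma$ to an absorbing state of reward $0$. All other states are unreachable. Perturb action $j$ at the initial state as before, now with $u=1/(8\sqrt M)$.

There is at most one exit per roll-out and $p\le1/2$, so the relative entropy is at most $4Mu^2\le1/8$. Here $J(w)=h/(1+\gamma(1-uw))$, which gives $J'(w)\ge uh/8$. The same testing argument applies. ∎

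## 6. Conclusion

We determined the cost of capping the roll-out length in federated and multi-task RL, up to a polynomial in the size of the MDP. Short roll-outs cause no error floor once $K>n$. Agents can replace horizon at the rate $N^{-1/n}$, and the length required for linear speedup saturates at about $0.1034\,n/(1-\gamma)$.

Our polynomial factors are large and unoptimized, so the bounds are informative only once $M$ exceeds a polynomial in $W$. Our algorithms are also model-based. It remains open to find the best polynomial, and to decide whether the same rates are possible when agents exchange only policy gradients.
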